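# On the Penalty Parameter of ADMM in Personalized Federated Learning: Sharp Thresholds, Partial Participation, and Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLAME, proposed by Zhu et al., is a three-block ADMM for personalized federated learning. Its convergence theorem requires smooth losses and confines the penalty $\rho$ to a narrow interval. We determine how large $\rho$ has to be. Let the losses be $\ell$-weakly convex and possibly nonsmooth, let $\lambda>\ell$ be the regularization parameter, let $\bar\alpha$ be the largest client weight, and put $\mu=\lambda\ell/(\lambda-\ell)$. With full participation, FLAME converges when $\rho>\bar\alpha\mu$ and can fail otherwise. With general participation, which may be biased or adversarial, the sharp threshold is $\bar\alpha(2\lambda+\mu)$. With unbiased sampling, $\rho>2\bar\alpha\mu$ suffices for stationarity. In all three cases we prove an $O(1/T)$ rate with no error floor. Under a Łojasiewicz inequality, the whole sequence converges almost surely with explicit rates; in the unbiased case we prove this for runs that accumulate only at local minimizers.

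**Index Terms.** Federated learning, ADMM, global convergence, weak convexity, partial participation.

## I. Introduction

Personalized federated learning gives each client its own model and ties these models to a shared one. A standard formulation replaces each loss by its Moreau envelope [2]. Zhu et al. [1] solve this formulation with a three-block ADMM called FLAME. Their main result [1, Theorems 1–4] asserts convergence to a stationary point, with rates governed by a Kurdyka–Łojasiewicz (KŁ) exponent.

However, that result has several limitations. Its hypotheses force $(\lambda\alpha_i)^2<\rho^3<2(\lambda\alpha_i)^2$ for every client weight $\alpha_i$, which excludes the main experiment of [1]. The losses must be smooth. The $O(1/T)$ bound contains a term that does not vanish. Finally, the relative error lemma applies the update equations to every client, so its proof covers only full participation.

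We remove these limitations without changing the algorithm, and we locate the point at which convergence is lost. Table I summarizes the answer.

**Table I. Conditions on the penalty.** The sufficient conditions hold for all weights. The counterexamples use equal weights and, in the last row, at least $2\lambda/\ell$ clients.

| Participation | Sufficient | Failure is possible |
|---|---|---|
| Full | $\rho>\bar\alpha\mu$ | $\rho\le\bar\alpha\mu$ |
| Unbiased (includes full) | $\rho>2\bar\alpha\mu$ | $\rho\le\bar\alpha\mu$ |
| General | $\rho>\bar\alpha(2\lambda+\mu)$ | $\rho<\bar\alpha(2\lambda+\mu)$ |

The number $\mu$ bounds the negative curvature of the envelopes, whose smoothness constant is $\max\{\lambda,\mu\}$. The first two rows therefore allow penalties far below the smoothness scale on which the usual augmented Lagrangian argument works. They rest on two new Lyapunov functions.

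Our contributions are the following:

- We find the sharp penalty thresholds of FLAME under full and general participation, and the threshold for unbiased sampling up to a factor of two.
- We extend the convergence theory to nonsmooth losses and remove the error floor.
- We show that, for smooth losses, a fixed number of local gradient steps per round is enough.

Section II reviews related work and Section III fixes the setting. Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Related Work

**Primal-dual methods for federated learning.** Nonconvex consensus ADMM with partial updates was analyzed by Hong et al. [3]. Federated versions include FedDR [4] and FedADMM [5], [6]. These analyses tie the penalty to a smoothness constant. For instance, Zhou and Li [6] require a penalty of at least $3\alpha_iL_i$ for $L_i$-smooth losses, and bounded gaps between selections. A recent analysis of FedDyn for convex losses [7] has a condition of the same kind. FedAPM [8] carries the approach of [1] over to partial personalization.

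**Penalty bounds.** Themelis and Patrinos [9] give tight bounds for two-block nonconvex ADMM, again in terms of a smoothness constant. Mei et al. [10] study ADMM and linearized ADMM with a weakly convex term. Neither work concerns FLAME or client sampling.

**Proof techniques.** We follow the descent and relative error scheme of [11] and the rate argument of [12]. Descent along every sample path of a block method is used in [13], and stochastic KŁ arguments are studied in [14]. Adding the solver tolerances to the Lyapunov function comes from [6], [1]. Our Lyapunov function for full participation was suggested by Zames–Falb multipliers [15], [16]. The one for unbiased sampling combines the envelope argument of Davis and Drusvyatskiy [17] with the Fejér distances used for convex randomized splitting [18].

***Remarks.*** 1) Applied to Moreau envelopes, smoothness-based conditions ask for a penalty of order $\bar\alpha\max\{\lambda,\mu\}$. 2) We know of no earlier sharp threshold for FLAME.

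## III. Preliminaries

### A. Notations

There are $m$ clients, with weights $\alpha_i>0$ summing to one, and $\bar\alpha:=\max_i\alpha_i$. We write $\partial$ for the limiting subdifferential and $a_+:=\max\{a,0\}$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\lambda,\ell,\rho$, the weights, and the factor $\upsilon$ in (3).

### B. Moreau Envelope

The problem is to minimize
$$f(\Theta,w):=\sum_i\alpha_i\Big(f_i(\theta_i)+\frac\lambda2\|\theta_i-w\|^2\Big).$$
Equivalently, one minimizes $F:=\sum_i\alpha_iF_i$, where
$$F_i(w):=\min_\theta\ f_i(\theta)+\frac\lambda2\|\theta-w\|^2.\tag{1}$$

Suppose that $f_i$ is $\ell$-weakly convex, meaning that $f_i+\frac\ell2\|\cdot\|^2$ is convex, and that $\lambda>\ell$. Put
$$\kappa:=\frac{\lambda}{\lambda-\ell},\qquad \mu:=\lambda(\kappa-1)=\frac{\lambda\ell}{\lambda-\ell}.$$
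By strong convexity, (1) has a unique minimizer $\hat\theta_i(w)$, which is $\kappa$-Lipschitz in $w$, and $\nabla F_i(w)=\lambda(w-\hat\theta_i(w))$. Hence $\nabla F_i$ is Lipschitz and $F_i$ is $\mu$-weakly convex.

### C. FLAME

For $\mathcal P=(\Theta,W,\Pi,w)$, the augmented Lagrangian is
$$\mathcal L(\mathcal P):=\sum_i\Big[\alpha_if_i(\theta_i)+\frac{\lambda\alpha_i}2\|\theta_i-w_i\|^2+\langle\pi_i,w_i-w\rangle+\frac\rho2\|w_i-w\|^2\Big].$$
In round $t$, the server sets $w^t=\frac1m\sum_i(w_i^t+\pi_i^t/\rho)$ and selects a set $\mathcal S^t$. Each $i\in\mathcal S^t$ computes
$$\theta_i^{t+1}=\hat\theta_i(w_i^t+e_i^t),\quad w_i^{t+1}=\frac{\lambda\alpha_i\theta_i^{t+1}+\rho w^t-\pi_i^t}{\lambda\alpha_i+\rho},\quad \pi_i^{t+1}=\pi_i^t+\rho(w_i^{t+1}-w^t).\tag{2}$$
Here $\lambda e_i^t\in\partial f_i(\theta_i^{t+1})+\lambda(\theta_i^{t+1}-w_i^t)$ is the residual of the local solver. We require
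$$\|e_i^t\|\le\sigma\|\theta_i^{t+1}-\theta_i^t\|+\sqrt{\epsilon_i^t},\qquad 0\le\epsilon_i^{t+1}\le\upsilon\epsilon_i^t,\tag{3}$$
with $\sigma\ge0$ and $\upsilon\in(0,1)$. After rescaling the tolerances, the rule of [1] satisfies (3) with $\sigma=0$. The relative term is in the spirit of [19].

Unselected clients keep all their variables, including $\epsilon_i$. As in [1], we initialize with $\pi_i^0=\lambda\alpha_i(\theta_i^0-w_i^0)$.

A point $\mathcal P$ is *stationary* if $\nabla F(w)=0$ and, for all $i$, $w_i=w$, $\theta_i=\hat\theta_i(w)$ and $\pi_i=\lambda\alpha_i(\theta_i-w)$. For smooth losses this is the notion used in [1].

## IV. Theoretical Analysis

### A. Main Assumptions

Let $\mathcal F_t$ denote the history before $\mathcal S^t$ is drawn.

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R$ is $\ell$-weakly convex, $0<\ell<\lambda$, and $f^*:=\inf F>-\infty$.

**Assumption 2.** One of the following holds.

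- **(P1) Full participation.** $\mathcal S^t=\{1,\dots,m\}$ for all $t$, and $\rho>\bar\alpha\mu$.
- **(P2) Unbiased sampling.** $\mathbb P(i\in\mathcal S^t\mid\mathcal F_t)=p>0$ for all $i,t$, and $\rho>2\bar\alpha\mu$.
- **(P3) General participation.** For some $B\ge1$, $\mathbb P(i\in\mathcal S^t\cup\dots\cup\mathcal S^{t+B-1}\mid\mathcal F_t)\ge p>0$ for all $i,t$, and $\rho>\bar\alpha(2\lambda+\mu)$.

We set $B=p=1$ under (P1) and $B=1$ under (P2). Drawing any fixed number of clients uniformly at random is unbiased. Case (P3) includes biased sampling and every deterministic schedule with bounded gaps.

**Assumption 3.** $F$ is coercive.

**Assumption 4.** At each $\bar w$ with $\nabla F(\bar w)=0$, there are $K>0$ and an *exponent* $\tau\in[\frac12,1)$ such that $(F(w)-F(\bar w))_+^\tau\le K\|\nabla F(w)\|$ near $\bar w$.

Section IV-E shows that the conditions of [1] on the losses and parameters imply ours.

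### B. Global Convergence

Choose $\chi_i^0$ with $\theta_i^0=\hat\theta_i(w_i^0-\chi_i^0)$, which is possible because $\partial f_i(\theta_i^0)\neq\emptyset$. Set $\chi_i^{t+1}:=w_i^{t+1}-w_i^t-e_i^t$ for $i\in\mathcal S^t$, and leave $\chi_i$ unchanged otherwise. Then $\theta_i^t=\hat\theta_i(w_i^t-\chi_i^t)$ for all $t$. The residual of client $i$ is
$$\varrho_i^t:=\big(\|w_i^t-w^t\|^2+\|\chi_i^t\|^2+\epsilon_i^t\big)^{1/2}.$$
The analysis rests on two lemmas.

**Lemma 1 (Sufficient descent).** *Under Assumptions 1 and 2 there is a constant $\sigma_0>0$ with the following property. For $\sigma\le\sigma_0$ there are adapted sequences $V^t$, $z^t$ and $M_t\ge0$, with $M_t=0$ under (P2) and (P3), such that*
$$F(z^t)\le V^t\le F(z^t)+C\mathcal R_t^2,\qquad\|z^t-w^t\|\le C\mathcal R_t,\tag{4}$$
$$V^t-V^{t+1}\ge c\,\Gamma_t^2,\tag{5}$$
*where*
$$\mathcal R_t^2:=M_t^2+\sum_{i=1}^m(\varrho_i^t)^2,\qquad \Gamma_t^2:=M_t^2+\sum_{i\in\mathcal S^t}(\varrho_i^t)^2.$$
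*Under (P2), inequality (5) is asserted after taking $\mathbb E[\,\cdot\mid\mathcal F_t]$ on both sides.*

From now on we assume $\sigma\le\sigma_0$.

**Lemma 2 (Relative error).** *Under Assumptions 1 and 2:*

- *a) $\operatorname{dist}(0,\partial\mathcal L(\mathcal P^t))+\|\nabla F(w^t)\|\le C\mathcal R_t$. Moreover, $V^t$, $\mathcal L(\mathcal P^t)$ and $f(\Theta^t,w^t)$ lie within $C\mathcal R_t^2$ of $F(w^t)$.*
- *b) $\|\mathcal P^{t+1}-\mathcal P^t\|\le C\Gamma_t$ and $\mathcal R_{t+1}\le C\mathcal R_t$.*
- *c) If client $i$ is selected in one of the rounds $t,\dots,t'$, then $\varrho_i^t\le C\sum_{k=t}^{t'}\Gamma_k$.*

**Theorem 1.** *Under Assumptions 1 and 2, the following hold almost surely.*

- *a) $\mathcal L(\mathcal P^t)$, $f(\Theta^t,w^t)$ and $F(w^t)$ converge to a common finite limit.*
- *b) $\operatorname{dist}(0,\partial\mathcal L(\mathcal P^t))$, $\nabla F(w^t)$ and $w_i^t-w^t$ tend to zero.*
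- *c) Under Assumption 3, $\{\mathcal P^t\}$ is bounded and all its accumulation points are stationary.*

**Theorem 2.** *Suppose that Assumptions 1–4 hold.*

- *a) Under (P1) or (P3), almost surely $\sum_t\|\mathcal P^{t+1}-\mathcal P^t\|<\infty$, and $\mathcal P^t$ converges to a stationary point $\mathcal P^\infty$.*
- *b) Under (P2), the same holds almost surely on the event that all accumulation points of $\{w^t\}$ are local minimizers of $F$.*

### C. Convergence Rate

**Theorem 3.** *Under Assumptions 1 and 2, for every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\operatorname{dist}(0,\partial\mathcal L(\mathcal P^t))^2+\|\nabla F(w^t)\|^2\Big]\le\frac{CB^2(V^0-f^*)}{pT}.$$

The bound in [1, Theorem 3] has an additional term $D_2\varepsilon^1$ that does not decrease with $T$.

**Theorem 4.** *In the setting of Theorem 2a), let $\tau$ be an exponent of $F$ at $w^\infty$. The following hold almost surely, with constants depending on the run.*

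- *a) If $\tau=\frac12$, then $\|\mathcal P^t-\mathcal P^\infty\|$ and $(\mathcal L(\mathcal P^t)-\mathcal L(\mathcal P^\infty))_+$ decay geometrically.*
- *b) If $\tau>\frac12$, then*
$$\|\mathcal P^t-\mathcal P^\infty\|=O\big(t^{-\frac{1-\tau}{2\tau-1}}\big),\qquad(\mathcal L(\mathcal P^t)-\mathcal L(\mathcal P^\infty))_+=O\big(t^{-\frac1{2\tau-1}}\big).$$

*In the setting of Theorem 2b), the bounds on $\|\mathcal P^t-\mathcal P^\infty\|$ remain true, with $\frac{1-\tau}{2\tau-1}$ replaced by any smaller number.*

### D. Sharpness

The two inequalities $\lambda>\ell$ and $\rho>\bar\alpha\mu$ together are equivalent to
$$\frac1\lambda+\frac{\bar\alpha}\rho<\frac1\ell.\tag{6}$$

**Theorem 5.** *Fix $\lambda,\rho,\ell>0$. In each case below there are nonnegative, coercive, semialgebraic, $\ell$-smooth losses on $\mathbb R$ and an initial point for which FLAME, with exact local solves, does not converge and has a nonstationary accumulation point.*

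- *a) Participation is full, at least two clients have weight $\bar\alpha$, and (6) fails.*
- *b) $\lambda>\ell$, $m\ge2\lambda/\ell$, $\alpha_i=1/m$ and $\rho<\bar\alpha(2\lambda+\mu)$. The schedule is a suitable periodic one that includes every client and selects $m-1$ clients per round.*

Thus, for $m\ge2$ equally weighted clients and full participation, FLAME converges on all coercive, semialgebraic, $\ell$-weakly convex losses and from all initial points **if and only if** (6) holds. Part b) shows that the extra term $2\lambda$ in (P3) cannot be reduced. Both thresholds remain sharp for the smooth losses of [1].

### E. Connections with Existing Work

With $a_i:=\lambda\alpha_i$, Zhu et al. assume $L$-smooth losses and
$$\frac{a_i^2(1+\rho)}{\rho^2}<\frac{a_i+\rho}2,\qquad\rho\ge a_i,\qquad\frac{a_i^2(1-\rho^2)}{\rho^2}>\frac{L\alpha_i+\rho}2.\tag{7}$$

**Proposition 1.**

- *a) Conditions (7) imply $a_i^2<\rho^3<2a_i^2$ and $\lambda>L$. With $\ell=L$, they also imply $\rho>2\bar\alpha(\lambda+\mu)$, and hence all three penalty conditions of Assumption 2.*
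- *b) Let Assumption 1 hold. If every $f_i$ is coercive, then Assumption 3 holds. If every $f_i$ is real analytic or semialgebraic, then Assumption 4 holds.*
- *c) Let Assumptions 1 and 2 hold with $L$-smooth losses. There is an $H$, independent of $t$, such that $H$ gradient steps of size $1/(L+\lambda)$ on the local problem, started at $\theta_i^t$, satisfy (3) with $\sigma=\sigma_0$ and $\epsilon_i^t=0$.*

The main experiment of [1] uses $\lambda=1$ and $\rho=\alpha_i=0.1$, which violates (7) for every $L$. These values satisfy the penalty condition of (P1) when $\ell<\frac12$, and that of (P2) when $\ell<\frac13$.

Exponents below $\frac12$, which [1] also lists, imply the exponent $\frac12$. We do not treat $\tau=0$ separately. Since $\nabla F$ is continuous, it can occur at a stationary point only if that point is a local maximizer.

## V. Conclusion and Future Work

Under full or unbiased participation, the penalty that FLAME needs is governed by the negative curvature $\mu$ alone. General participation raises the threshold of the full case by exactly $2\lambda\bar\alpha$.

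Three questions remain open: the best constant in (P2), which lies between 1 and 2; convergence of the whole sequence under (P2) near saddle points; and the case of equality in (P3).

## Appendix A. Convergence

### A. Some Useful Properties

We drop the index $t$, mark round $t+1$ by $+$, and drop $i$ in computations about one client. Put
$$x_i:=w_i,\quad y_i:=\frac{\pi_i}\rho,\quad d_i:=x_i-w,\quad r_i:=\frac{\lambda\alpha_i}\rho,\quad\vartheta_i:=\frac{\alpha_i\mu}\rho=r_i(\kappa-1).$$
For a selected client, let $\delta:=x^+-x$, $\eta:=y^+-y$ and $\Delta:=\theta^+-\theta$. The initialization, the updates (2) and the server step give
$$y=r(\theta-x),\qquad\eta=x^+-w=d+\delta=r(\Delta-\delta),\qquad\sum_i(d_i+y_i)=0.\tag{8}$$
As observed in [1], the first identity implies
$$\mathcal L(\mathcal P)=f(\Theta,w)+\frac\rho2\sum_i(1-r_i)\|d_i\|^2.\tag{9}$$

Since $\theta=\hat\theta(x-\chi)$, we have $\|\Delta\|\le\kappa\|\chi+e\|$. We take $\sigma_0\le1/(2\kappa)$. Then (3) and (8) give
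$$\|\Delta\|\le2\kappa(\|\chi\|+\sqrt\epsilon),\qquad\|\delta\|+\|\eta\|+\|e\|\le C\varrho,\qquad\|e\|\le C\sigma\varrho+\sqrt\epsilon.\tag{10}$$

Define the gap
$$G_i(\theta,x):=f_i(\theta)+\frac\lambda2\|\theta-x\|^2-F_i(x).$$
It is convex in $\theta$, vanishes at $\theta=\hat\theta_i(x)$, and is at least $\frac\lambda{2\kappa}\|\theta-\hat\theta_i(x)\|^2$. Its gradient in $x$ is $\lambda(\hat\theta_i(x)-\theta)$, which is $\lambda\kappa$-Lipschitz and has norm at most $\sqrt{2\lambda\kappa G_i}$. The descent lemma therefore gives
$$\sqrt{G_i(\theta,x')}\le\sqrt{G_i(\theta,x)}+\sqrt{\lambda\kappa/2}\,\|x'-x\|.\tag{11}$$

Let $\varepsilon:=\sum_{i\in\mathcal S}\epsilon_i$. To prove Lemma 1, it suffices to find $V_0$ that satisfies (4) and
$$V_0^+-V_0\le-(c-C\sigma)\Gamma^2+C\varepsilon,\tag{12}$$
in conditional expectation under (P2). Indeed, $\sum_i\epsilon_i$ falls by at least $(1-\upsilon)\varepsilon$ in each round. So we may take $\sigma_0$ small and set $V:=V_0+\frac C{1-\upsilon}\sum_i\epsilon_i$. By (10) and Young's inequality, additional terms of order $\|e_i\|\Gamma$ can be absorbed in (12).

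### B. Proof of Lemma 1 under (P1)

Put $b:=\ell/\lambda$, $\beta:=1-b$ and $\nu:=b/\beta$. Then $\vartheta_i=\nu r_i<1$.

We stack the clients' vectors. Let $P$ be the orthogonal projection that replaces every block by the mean of the blocks, and let $Q:=I-P$. A subscript $P$ or $Q$ on a bracket means that this projection is applied to every vector inside it. By (8),
$$Qx^+=Q\eta,\qquad Py^+=P\delta.\tag{13}$$

We introduce running averages, used only in the analysis:
$$\tilde x^0:=Px^0,\quad\tilde y^0:=Qy^0,\qquad\tilde x^+:=\beta\tilde x+bx^+,\quad\tilde y^+:=\beta\tilde y+by^+.$$
Set
$$\tilde\theta_i:=\tilde x_i+\tilde y_i/r_i,\quad u:=x-\tilde x,\quad v:=y-\tilde y,\quad a:=u+\delta,\quad h:=v+\eta.$$
Then $u^+=\beta a$, $v^+=\beta h$ and $\tilde\theta^+=\beta\tilde\theta+b\theta^+$. Induction using (13) gives
$$Q\tilde x=\nu Qv,\qquad P\tilde y=\nu Pu.\tag{14}$$
Finally, define
$$z:=\frac1m\sum_i\tilde x_i,\qquad g_i:=G_i(\tilde\theta_i,x_i),\qquad M^2:=\|u\|^2+\|v\|^2+\|\chi\|^2+\sum_ig_i.$$

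**Estimate for one client.** Let
$$U_i:=\frac{2\alpha}{b\rho}f_i(\tilde\theta)+\frac{\|\tilde y\|^2}{br}-\frac\alpha\rho F_i(x)+r\|u\|^2+2\langle u,v\rangle.$$
Put $E:=\theta^+-\tilde\theta=a+h/r$ and $s:=\lambda(x+e-\theta^+)\in\partial f_i(\theta^+)$. Weak convexity gives
$$f_i(\tilde\theta^+)\le\beta f_i(\tilde\theta)+bf_i(\theta^+)+\frac{\ell b\beta}2\|E\|^2,\qquad f_i(\theta^+)\le f_i(\tilde\theta)+\langle s,E\rangle+\frac\ell2\|E\|^2.$$
Both $\frac\alpha\rho s$ and $\frac\alpha\rho\nabla F_i(x)$ equal $-(y^++r\delta)+O(\|e\|)$, and $F_i$ is $\mu$-weakly convex. Hence, up to terms $O(\|e\|\Gamma)$,
$$\begin{aligned}
\tfrac{2\alpha}{b\rho}\big(f_i(\tilde\theta^+)-f_i(\tilde\theta)\big)&\le-2\langle y^++r\delta,E\rangle+(1-\beta^2)r\|E\|^2,\\
\tfrac1{br}\big(\|\tilde y^+\|^2-\|\tilde y\|^2\big)&=\tfrac2r\langle y^+,h\rangle-\tfrac{1+\beta}r\|h\|^2,\\
-\tfrac\alpha\rho\big(F_i(x^+)-F_i(x)\big)&\le\langle y^++r\delta,\delta\rangle+\tfrac\vartheta2\|\delta\|^2.
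\end{aligned}$$
The last two terms of $U_i^+$ equal $\beta^2(r\|a\|^2+2\langle a,h\rangle)$. When we add everything, the terms with an explicit factor $r$ sum to $r(\|a-\delta\|^2-\|u\|^2)=0$. Using $\beta/r=b/\vartheta$, we are left with
$$U_i^+-U_i\le-2\langle y,u\rangle-\langle y^+,\delta\rangle+\frac\vartheta2\|\delta\|^2-\frac{1-\beta^2}\vartheta\|h\|^2+C\|e\|\Gamma.$$
Since every $\vartheta_i<1$, the sum $U:=\sum_iU_i$ satisfies
$$U^+-U\le\Sigma-c(\|\delta\|^2+\|h\|^2)+C\|e\|\Gamma,\tag{15}$$
where
$$\Sigma:=-2\langle y,u\rangle-\langle y^+,\delta\rangle+\tfrac12\|\delta\|^2-(1-\beta^2)\|h\|^2.$$

**Estimate of $\Sigma$.** The form $\Sigma$ contains no client weights, so it splits as $\Sigma_Q+\Sigma_P$. Define
$$Z=Z_Q+Z_P:=\Big[\tfrac2\beta\langle y,v\rangle-\|v\|^2-\langle y,x\rangle+\tfrac12\|x\|^2\Big]_Q+\Big[\tfrac1\beta\|u-\beta y\|^2\Big]_P.$$
On the range of $Q$ we have $x^+=\eta$, $\delta=\eta-x$ and $u=x-\nu v$. Thus
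$$\begin{aligned}
\Sigma_Q&=\big[-2\langle y,x-\nu v\rangle-\langle y+\eta,\eta-x\rangle+\tfrac12\|\eta-x\|^2-(1-\beta^2)\|h\|^2\big]_Q,\\
Z_Q^+&=\big[\langle y+\eta,2h-\eta\rangle-\beta^2\|h\|^2+\tfrac12\|\eta\|^2\big]_Q.
\end{aligned}$$
Since $1/\beta=1+\nu$ and $h=v+\eta$,
$$\Sigma_Q+Z_Q^+-Z_Q=\big[2\langle y,h-v-\eta\rangle+\|v\|^2-\|h-\eta\|^2\big]_Q=0.$$
On the range of $P$ we have $y^+=\delta$, so $u^+-\beta y^+=\beta u$. Hence
$$\Sigma_P+Z_P^+-Z_P=-\big[(\tfrac1\beta-\beta)\|u\|^2+\beta\|y\|^2+\tfrac12\|\delta\|^2+(1-\beta^2)\|h\|^2\big]_P\le0.$$
Combining these with (15) gives
$$(U+Z)^+-(U+Z)\le-c(\|\delta\|^2+\|h\|^2)+C\|e\|\Gamma.\tag{16}$$

**Bounds on $U+Z$.** Put $c_0:=2/b-1$, $\hat v:=Qv$ and $\xi_i:=x_i-z$. By (14), $u=\xi-\nu\hat v$ and $\tilde\theta-z=\tilde y/r+\nu\hat v$. Substitute
$$-F_i(x)=g-f_i(\tilde\theta)-\tfrac\lambda2\|\tilde y/r-u\|^2$$
into $U_i$ and use $c_0\nu=2+\nu$. This yields
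$$\begin{aligned}
U_i={}&\frac\alpha\rho\Big[c_0\Big(f_i(\tilde\theta)+\frac\lambda2\|\tilde\theta-z\|^2\Big)+g\Big]+\frac r2\|\xi\|^2-\vartheta\langle\xi+\hat v,\hat v\rangle\\
&+\big\{\langle\tilde y,u-(2+\nu)\hat v\rangle+2\langle u,v\rangle\big\}.
\end{aligned}$$
By (14) and $y=\tilde y+v$, the sum over $i$ of the terms in braces, plus $Z$, equals
$$\big[\langle x+v,v\rangle+\tfrac12\|x\|^2\big]_Q+\big[\|u\|^2+\beta\|y\|^2\big]_P.$$
Since $Q\xi=Qx$ and $P\xi=Pu$, we obtain
$$\rho(U+Z)=c_0f(\tilde\Theta,z)+\sum_i\alpha_ig_i+\rho\mathcal N,$$
where
$$\mathcal N:=\sum_i\Big[\frac{1+r_i}2\|\xi_i\|^2+(1-\vartheta_i)\langle\xi_i+\hat v_i,\hat v_i\rangle\Big]+\frac12\|Pu\|^2+\beta\|Py\|^2.$$
We have $\mathcal N\ge0$, because $\langle\xi_i+\hat v_i,\hat v_i\rangle\ge-\frac14\|\xi_i\|^2$.

Since $Qx=Qd$ and $Py=-Pd$, we also have $\mathcal N\le C\mathcal R^2$ and $\|\xi\|+\|z-w\|\le C\mathcal R$. By (11),
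$$0\le f(\tilde\Theta,z)-F(z)=\sum_i\alpha_iG_i(\tilde\theta_i,z)\le C\mathcal R^2.$$
So $V_0:=\frac\rho{c_0}(U+Z)+c'M^2$ satisfies (4) for any fixed $c'>0$.

**Estimate of $M$.** Convexity of $G_i$ in $\theta$, the identity $G_i(\theta^+,x+e)=0$ and (11) give
$$\sqrt{g^+}\le\sqrt{\beta g}+C(\|\delta\|+\|e\|).$$
Also $u^+=\beta(u+\delta)$, $v^+=\beta h$ and $\chi^+=\delta-e$. Young's inequality then gives
$$(M^+)^2\le\sqrt\beta\,M^2+C(\|\delta\|^2+\|h\|^2+\|e\|^2).\tag{17}$$
Since $d=h-v-\delta$, we have $\Gamma^2\le C(\|\delta\|^2+\|h\|^2+M^2)+\varepsilon$. For small $c'$, (16) and (17) imply (12). ∎

### C. Proof of Lemma 1 under (P2)

Pick $\bar\omega$ with $\max_i\vartheta_i<\bar\omega<\frac12$, and set
$$\gamma:=\frac{\bar\omega}{1+\max_ir_i},\quad\omega_i:=\gamma(1+r_i),\quad k_i:=\frac{\omega_i}{1-\omega_i},\quad q_i:=r_i+\omega_i.$$
Since $\vartheta_i$ is proportional to $r_i$, we have $\vartheta_i<\omega_i<\frac12$. Hence $0<k_i<1$ and $q_i>\kappa r_i$. We will use the identities
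$$(1+k)\omega=k,\qquad(1+k)(1-\omega)=1,\qquad\gamma\big((1+k)q+1\big)=k.\tag{18}$$

For a reference point $(\tilde\Theta,z)$, put $X_i:=x_i-z$ and $Y_i:=y_i-r_i(\tilde\theta_i-z)$. Note that $rX+Y=r(\theta-\tilde\theta)$. Define
$$\Psi(\tilde\Theta,z):=f(\tilde\Theta,z)+\frac{\rho\gamma}2\sum_iD_i,\qquad D_i:=(1+k_i)\|X_i-Y_i\|^2+\frac{\|r_iX_i+Y_i\|^2}{q_i}.$$
The quadratic part is coercive in $(\tilde\Theta,z)$ and $f\ge f^*$, so $\Psi$ has a minimizer. Fix one, measurably in the state.

**Optimality conditions.** Define $N$ by $Y=\omega X+qN$, so that $rX+Y=q(X+N)$. By (18), the gradient of $\frac\gamma2D$ in $\tilde\theta$ is
$$\gamma r\big[(1+k)(X-Y)-(X+N)\big]=-rkN.$$
Therefore
$$\tilde\theta_i=\hat\theta_i(z+k_iN_i).\tag{19}$$
Optimality in $z$ reads $\sum_i[Y_i-y_i-k_i(X_i-Y_i)]=0$. By (8), this is
$$\sum_iJ_i=0,\qquad J:=d-kX+(1+k)Y.\tag{20}$$

**Estimate for an exact update.** Freeze the reference point. Let $\phi_i$ be the change in $D_i$ that an exact update of client $i$ would cause. Such an update subtracts $d$ from $X-Y$, by (8). By (19), it also gives $\|rX^++Y^+\|\le r\kappa\|X-kN\|$. Thus
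$$\phi\le(1+k)\big(\|d\|^2-2\langle d,X-Y\rangle\big)+\frac{r^2\kappa^2}q\|X-kN\|^2-q\|X+N\|^2.$$
Since $w-z=X-d$, expanding and using (18) gives
$$(1+k)\big(\|d\|^2-2\langle d,X-Y\rangle\big)+2\langle w-z,J\rangle=-(1-k)\|d\|^2+2(1+k)q\langle X,N\rangle.$$
Moreover,
$$\|X-kN\|^2-\|X+N\|^2=-2(1+k)\langle X,N\rangle-(1-k^2)\|N\|^2.$$
Consequently,
$$\phi+2\langle w-z,J\rangle\le-(1-k)\|d\|^2-q(1-k^2)\|N\|^2-\Big(q-\frac{r^2\kappa^2}q\Big)\|X-kN\|^2.$$
Summing over all clients and using (20), we obtain
$$\sum_i\phi_i\le-c(\|d\|^2+\|X\|^2+\|N\|^2).\tag{21}$$

**Conclusion.** Convexity of $D_i$ and (10) give $\phi_i\ge-C(\|X_i\|+\|N_i\|)\varrho_i$. With (21), this shows $\|X\|+\|N\|\le C\mathcal R$. By (11) and (19), the function $V_0:=\min\Psi+c'\|\chi\|^2$ therefore satisfies (4).

The actual update differs from the exact one by $O(\|e_i\|)$, so it changes $D_i$ by at most $\phi_i+C\|e_i\|\mathcal R$. Unselected clients leave $D_i$ unchanged, and minimizing $\Psi$ again can only lower it. Also, $r\Delta$ is the change in $rX+Y$ and $(1+r)\delta=r\Delta-d$. Hence
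$$\|\chi_i^+\|^2\le C(\|d_i\|^2+\|X_i\|^2+\|N_i\|^2+\|e_i\|^2).$$
Bound $\|e_i\|$ by (10), and use that each client is selected with probability $p$. For small $c'$, (21) gives
$$\mathbb E[V_0^+-V_0\mid\mathcal F_t]\le p\Big[-(c-C\sigma)\mathcal R^2+C\sum_i\epsilon_i\Big].$$
This is (12) in conditional expectation. ∎

### D. Proof of Lemma 1 under (P3)

The penalty condition says that $\zeta_i:=r_i(1+\kappa)<1$. Take
$$z:=w,\qquad V_0:=\mathcal L(\mathcal P)+\frac{\rho\kappa}2\sum_ir_i\|\chi_i\|^2.$$
By (11), $G_i(\theta_i,w)\le\frac{\lambda\kappa}2\|d_i-\chi_i\|^2$. Together with (9) and $r_i<1$, this gives (4).

The three steps of a selected client change $\mathcal L/\rho$ by at most
$$r\langle e,\Delta\rangle-\frac r{2\kappa}\|\Delta\|^2,\qquad-\frac{1+r}2\|\delta\|^2,\qquad\|\eta\|^2,$$
respectively. The first two bounds follow from strong convexity. The server step does not increase $\mathcal L$. By (8) and Cauchy–Schwarz,
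$$\|\eta\|^2=r^2\|\Delta-\delta\|^2\le r\zeta\big(\|\Delta\|^2/\kappa+\|\delta\|^2\big).$$
Now use $\zeta-\frac12\le\frac\zeta2$, $\|\Delta\|\le\kappa\|\chi+e\|$ and $\chi^+=\delta-e$. Up to $O(\|e\|\varrho)$, the client changes $V_0/\rho$ by at most
$$\frac{r\kappa\zeta}2\|\chi\|^2+\frac{r-1}2\|\delta\|^2+\frac{r\kappa}2\big(\|\delta\|^2-\|\chi\|^2\big)=-\frac{1-\zeta}2\big(\|\delta\|^2+r\kappa\|\chi\|^2\big).$$
Since $d=r\Delta-(1+r)\delta$, (10) gives $\varrho^2\le C(\|\delta\|^2+\|\chi\|^2+\epsilon)$. This proves (12). ∎

### E. Proof of Lemma 2

a) By (8), $\partial\mathcal L(\mathcal P)$ contains the vector whose blocks in $\theta_i,w_i,\pi_i,w$ are $-\lambda\alpha_i\chi_i$, $\rho d_i$, $d_i$ and $0$. Also,
$$\nabla F(w)=\sum_i\lambda\alpha_i(x_i-\theta_i)+O(\mathcal R)=\rho\sum_id_i+O(\mathcal R).$$
The claims about values follow from (4), (9), (11) and the Lipschitz continuity of $\nabla F$.

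b) This follows from (10), (17) and $w^+-w=\frac1m\sum_{i\in\mathcal S}(\delta_i+\eta_i)$.

c) Let $k\ge t$ be the first round that selects $i$. Then $\varrho_i^k\le\Gamma_k$ and $|\varrho_i^k-\varrho_i^t|\le\|w^k-w^t\|$. Now apply b). ∎

### F. Proof of Theorems 1 and 3

By Lemma 1, $V^t$ is a supermartingale bounded below by $f^*$. It therefore converges almost surely to some $V^\infty$, and $\sum_t\mathbb E\Gamma_t^2\le(V^0-f^*)/c$. Lemma 2c) and Assumption 2 give
$$p\,\mathcal R_t^2\le CB\sum_{k=t}^{t+B-1}\mathbb E[\Gamma_k^2\mid\mathcal F_t].$$
Hence $\sum_t\mathbb E\mathcal R_t^2\le CB^2(V^0-f^*)/p$, and $\mathcal R_t\to0$ almost surely. Lemma 2a) now yields Theorem 3 and parts a) and b) of Theorem 1.

If $F$ is coercive, then $\{w^t\}$ is bounded. Part c) follows from $\theta_i=\hat\theta_i(w_i-\chi_i)$, $\pi_i=\lambda\alpha_i(\theta_i-w_i)$ and $\mathcal R_t\to0$. ∎

### G. Proof of Theorems 2 and 4

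In this subsection, constants may depend on all the data and on the run.

**Lemma 3.** *Let $E_t,\gamma_t\ge0$ satisfy $E_t-E_{t+1}\ge c\gamma_t^2$. Suppose that, for a fixed integer $N$, we have $E_{jN}-E_{(j+1)N}\ge cE_{jN}^{2\tau}$ for all $j$ in a set of positive lower density. If $\tau=\frac12$, then $E_t$ and $\sum_{k\ge t}\gamma_k$ decay geometrically. If $\tau\in(\frac12,1)$, they are $O(t^{-1/(2\tau-1)})$ and $O(t^{-(1-\tau)/(2\tau-1)})$, respectively.*

*Proof.* We may assume $E_t>0$ for all $t$. If $\tau=\frac12$, each such $j$ shrinks $E$ by a fixed factor, and $\gamma_t\le\sqrt{E_t/c}$.

If $\tau>\frac12$, each such $j$ increases $E^{1-2\tau}$ by at least $c(2\tau-1)$, by convexity. This bounds $E_t$. Cauchy–Schwarz gives $\sum_{k=t}^{2t-1}\gamma_k\le\sqrt{tE_t/c}$, and we sum this over $t,2t,4t,\dots$ ∎

Let $\Omega$ be the set of accumulation points of $\{w^t\}$. Almost surely $\Omega$ is compact, $\operatorname{dist}(w^t,\Omega)\to0$, and $F=V^\infty$ and $\nabla F=0$ on $\Omega$. Cover $\Omega$ by finitely many neighborhoods from Assumption 4, and let $\tau$ be the largest of their exponents. By Lemma 2a) and $\mathcal R_t\to0$, there is an integer $K$ such that
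$$(V^t-V^\infty)_+^{2\tau}\le K\mathcal R_t^2\qquad(t\ge K).\tag{22}$$
If $\Omega=\{w^\infty\}$, any exponent at $w^\infty$ may be used here.

**Cases (P1) and (P3).** The sequence $E_t:=V^t-V^\infty$ is nonnegative and nonincreasing. Divide the rounds into consecutive blocks of length $mB$, and call a block *complete* if it selects every client.

Given the past, each block is complete with probability at least $p^m$. By the strong law for bounded martingale differences, complete blocks have positive lower density almost surely. If a complete block starts at $t\ge K$, then (22), Lemma 2c) and (5) give
$$E_t^{2\tau}\le C(E_t-E_{t+mB}).$$
Lemma 3 with $\gamma_t=\Gamma_t$, together with Lemma 2b), proves Theorem 2a).

Repeating the argument with an exponent at $w^\infty$ gives the rates for $\mathcal P^t$. The rates for the values follow from $\mathcal L(\mathcal P^t)-V^\infty\le CE_t$. Under (P3), this holds because $\mathcal L(\mathcal P^t)\le V^t$. Under (P1), it follows from Lemma 2a) and $c\mathcal R_t^2\le E_t$.

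**Case (P2).** By (4) and Lemma 2b), there is a deterministic $C_1$ such that $z^k$ and $z^{k+1}$ lie in the closed ball $\mathbb B_k$ of radius $C_1\mathcal R_k$ about $w^k$.

Fix a local minimum value $v$ of $F$, a rational $\tau\in[\frac12,1)$ and an integer $K$. There are countably many such triples, since each $v$ is the minimum of $F$ over a rational ball. For $t\ge K$, let $\mathcal G_t\in\mathcal F_t$ be the event that
$$F\ge v\text{ on }\mathbb B_k\quad\text{and}\quad(V^k-v)_+^{2\tau}\le K\mathcal R_k^2\qquad\text{for all }K\le k\le t.$$
By (22), the events $\mathcal G_\infty:=\bigcap_t\mathcal G_t$ cover the event in Theorem 2b), up to a null set.

On $\mathcal G_t$, both $V^t$ and $V^{t+1}$ are at least $v$, by (4). Put
$$E_t:=\mathbb E[(V^t-v)\mathbf 1_{\mathcal G_t}],\qquad\gamma_t^2:=\mathbb E[\mathcal R_t^2\mathbf 1_{\mathcal G_t}].$$
Then (5) and Jensen's inequality give
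$$E_t-E_{t+1}\ge cp\,\gamma_t^2\ge(cp/K)E_t^{2\tau}.$$
Lemma 3 now bounds $\mathbb E[\mathbf 1_{\mathcal G_\infty}\sum_{k\ge t}\mathcal R_k]\le\sum_{k\ge t}\gamma_k$, which proves finite length on $\mathcal G_\infty$.

Markov's inequality and the Borel–Cantelli lemma give the almost sure rates. We apply them at every $t$ when $\tau=\frac12$, and at $t=2^j$ otherwise. In the latter case, the arbitrarily small loss in the exponent also covers rounding $\tau$ up to a rational. ∎

### H. Proof of Proposition 1

a) The first two conditions in (7) give $2a_i^2<\rho^2(a_i+\rho)\le2\rho^3$, and the third gives $\rho^3<2a_i^2$. Subtracting the third from the first gives
$$\frac{2a_i^2(1+\rho)}\rho<\alpha_i(\lambda-L).$$
Hence $\lambda>L$ and $\rho>2\alpha_i\lambda^2/(\lambda-L)=2\alpha_i(\lambda+\mu)$.

b) A bound on $F_i(w)$ bounds both $f_i(\hat\theta_i(w))$ and $\|w-\hat\theta_i(w)\|$. So coercivity of $f_i$ passes to $F_i$.

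For $w$ in a compact ball, the minimum in (1) can be restricted to a compact ball. There $f_i$ is globally subanalytic, and this class is closed under sums and partial minimization [21]. Thus $F$ is a subanalytic $C^1$ function. By [20, Theorem 3.1], such a function satisfies $|F-F(\bar w)|^\tau\le K\|\nabla F\|$ near each critical point $\bar w$, for some $\tau<1$. We may increase $\tau$ to at least $\frac12$.

c) Let $D:=\|\theta_i^t-\hat\theta_i(w_i^t)\|$. Each gradient step contracts the distance to $\hat\theta_i(w_i^t)$ by the factor $\varsigma:=(L+\ell)/(L+\lambda)<1$. Hence $\lambda\|e\|\le(L+\lambda)\varsigma^HD$ and $\|\Delta\|\ge(1-\varsigma^H)D$. It suffices to choose $H$ with $(L+\lambda)\varsigma^H\le\lambda\sigma_0(1-\varsigma^H)$. ∎

## Appendix B. Sharpness

### A. Reduction to Quadratic Losses

For $0<\ell'\le\ell$ with $\ell'<\lambda$, define
$$\varphi_{\ell'}(\theta):=\begin{cases}\ell'(D^2-\theta^2/2),&|\theta|\le D,\\ \ell'(|\theta|-2D)^2/2,&|\theta|>D.\end{cases}$$
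This loss is nonnegative, coercive, semialgebraic and $\ell$-smooth. Its proximal map is $\hat\theta(x)=\lambda x/(\lambda-\ell')$ whenever this value lies in $[-D,D]$. For large $D$, any given bounded run with the losses $-\ell'\theta^2/2$ is therefore also a run with the losses $\varphi_{\ell'}$.

It remains to find suitable bounded runs for quadratic losses. Any initial $(x,y)$ is admissible, by taking $\theta^0=x+y/r$. Note also that stationary points are fixed by the exact updates.

Put $\vartheta':=r\ell'/(\lambda-\ell')$ and $K:=r+\vartheta'$. The update (2) becomes
$$(1+r)x^+=Kx+w-y,\qquad y^+=Kx-rx^+.$$
If $w=g(x+y)$ for a scalar $g$, this is a linear map $A(\vartheta',g)$ with
$$\operatorname{tr}A=\frac{K+g+r(1-g)}{1+r},\qquad\det A=\frac{K(1-g)}{1+r}.$$
In particular,
$$\det(I-A)=\frac{1-g(1+\vartheta')}{1+r},\qquad\det(I+A)=\frac{1+2(r+K)-g(r+K-1)}{1+r}.\tag{23}$$

### B. Proof of Theorem 5a)

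Let clients 1 and 2 have weight $\bar\alpha$. Define $\ell'$ by $1/\ell'=1/\lambda+\bar\alpha/\rho$. Then $\ell'\le\ell$ and $\ell'<\lambda$, and $\vartheta'=1$ for these two clients.

Give every client the loss $-\ell'\theta^2/2$. Start with $(x_2,y_2)=-(x_1,y_1)\neq0$ and all other clients at zero. By symmetry, $w^t=0$ for all $t$, so client 1 evolves by $A(1,0)$.

This matrix has determinant 1 and trace $(1+2r)/(1+r)\in(1,2)$. It is therefore similar to a nontrivial rotation. The orbit stays on an ellipse that contains no fixed point. ∎

### C. Proof of Theorem 5b)

Let $\vartheta:=\mu/(m\rho)$. The hypotheses give
$$2r+\vartheta>1,\qquad\vartheta>\frac\mu{2\lambda+\mu}=\frac1{2\lambda/\ell-1}\ge\frac1{m-1}.$$
Give client 1 the loss $-\ell\theta^2/2$. Give all other clients a common quadratic loss with parameter $\vartheta'\in(0,\frac1{m-1})$. This is allowed because $\vartheta'<\vartheta$.

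Let $\mathsf E$ be the linear map of a round that selects $\{2,\dots,m\}$, and let $\mathsf C$ be that of a round that selects $\{1,\dots,m-1\}$.

Under $\mathsf E$, client 1 is frozen. The deviations of the other clients from their mean evolve by $A(\vartheta',0)$. Their mean evolves by $A(\vartheta',\frac{m-1}m)$ plus a constant. Both matrices satisfy $0\le\operatorname{tr}A<1+\det A<2$, by (23), so both have spectral radius less than one.

Hence $\mathsf E^N$ converges to a projection $\mathsf E^\infty$ that preserves $(x_1,y_1)$. Its range is the plane on which $x_j=w$ and $y_j=\vartheta'w$ for all $j\ge2$. On this plane,
$$w=g(x_1+y_1),\qquad g:=\frac1{1-(m-1)\vartheta'}.$$
The map $\mathsf E^\infty\mathsf C$ has its range in this plane and acts there as $A(\vartheta,g)$. By (23),
$$\lim_{N\to\infty}\det(I+\mathsf E^N\mathsf C)=\frac{1+2(2r+\vartheta)-g(2r+\vartheta-1)}{1+r}.$$

As $\vartheta'$ ranges over $(0,\frac1{m-1})$, the number $g$ ranges over $(1,\infty)$. The limit is positive for $g$ near 1 and negative for large $g$. So for some finite $N\ge1$, the determinant has opposite signs at two values of $\vartheta'$. By continuity it vanishes at a value between them.

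For that value, $\mathsf E^N\mathsf C$ has the eigenvalue $-1$. Start at a corresponding eigenvector, and repeat the schedule consisting of one round of $\mathsf C$ followed by $N$ rounds of $\mathsf E$. The state changes sign every $N+1$ rounds. The run is therefore periodic, and its initial point is not stationary. ∎
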